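# A Sharp Lower Bound on Variational Inference for Stick-Breaking Beta Process Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how closely the mean-field family of Paisley, Carin and Blei (2011) can approximate the posterior of a beta process. Fix the concentration $\alpha$ and mass $\gamma$, and let $\kappa=\min(\alpha,1)$. Given $N$ binary feature vectors drawn from the model, the smallest KL divergence over all choices of the factors is asymptotic in probability to $\frac{\alpha\gamma\kappa}{2(2+\kappa)}\ln^2N$. For $\alpha\ge1$, optimal factors double the asymptotic variance of the weight of a feature used $n$ times, whenever $1\ll n\ll N^{2/3}$. We also find the constant for the published objective, with logarithmic truncation levels and its Taylor series summed in full. The main bound extends to a linear-Gaussian model with latent features in dimension at least $\ln^7N$.

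## 1. Introduction

The beta process (Hjort, 1990) is a standard prior for models with an unbounded number of binary features, and is the mixing measure of the Indian buffet process (Griffiths & Ghahramani, 2006; Thibaux & Jordan, 2007). Paisley et al. (2010) constructed it by generating atoms in rounds. Paisley et al. (2011) wrote each weight of this construction as $Ve^{-T}$, and gave separate variational factors to $V$, $T$ and the round $d$. Roychowdhury & Kulis (2015) carried this design over to the gamma process.

Later theory has concentrated on approximating the *prior*. Paisley et al. (2012) and Campbell et al. (2019) sharpened the truncation bounds, and Nguyen et al. (2024) proved upper and lower bounds for other finite approximations. Shah et al. (2015) compared variational families empirically. We know of no earlier bound on the error caused by separating $V$, $T$ and $d$.

In this paper, we compute that error for fixed $\alpha$ and $\gamma$. With observed features drawn from the model, it is $(\alpha\gamma/6+o_P(1))\ln^2N$ for $\alpha\ge1$, and we give the constant for every $\alpha>0$. No choice of functional form for the factors reduces the leading term. It comes from a competition between two imperfect descriptions of an atom, which places a positive fraction of all features in the first round. We also show how the factorization distorts the weights, and how much of the error is due to the use of Markov's inequality in the published objective.

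Our starting point is known from parametric models. Kurle et al. (2022) computed a logarithmic mean-field penalty for redundant directions in a Gaussian linear model. They and Odgers et al. (2026) showed that factorization can inflate predictive variance, in contrast with the familiar underdispersion of parameters (Wang & Blei, 2019). Watanabe & Watanabe (2006) and Bhattacharya et al. (2020) analyzed variational bounds for singular models of fixed dimension. Here the number of features grows and their counts occupy every scale between $1$ and $N$, so we need estimates that are uniform across these scales.

## 2. The Beta Process in Rounds

Throughout, $\alpha,\gamma>0$ are fixed, and
$$\theta=\alpha\gamma,\qquad \kappa=\min(\alpha,1),\qquad L=\ln N .$$
Gamma distributions are parameterized by shape and rate.

### 2.1. Atoms and Their Marks

Let $P_V=\mathrm{Beta}(1,\alpha)$, $G_1=\delta_0$, and $G_r=\mathrm{Gamma}(r-1,\alpha)$ for $r\ge2$. Each round $r$ contributes $\mathrm{Poisson}(\gamma)$ atoms. An atom in round $d$ draws $V\sim P_V$ and $T\sim G_d$ independently, and has weight $\pi=Ve^{-T}$. We call $(d,V,T)$ its *mark*. The marks form a Poisson process with mean measure
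$$\mu(\{r\}\times dv\times dt)=\gamma P_V(dv)G_r(dt).$$
The weights then have the beta process mean measure $\nu(d\pi)=\theta\pi^{-1}(1-\pi)^{\alpha-1}d\pi$ (Paisley et al., 2012).

### 2.2. The Exact Posterior

Each atom generates a column of $N$ independent $\mathrm{Bernoulli}(\pi)$ variables, and is *active* if this column is nonzero. Let $Z$ list the $K_N$ active columns in uniformly random order, and let $n_k$ be the sum of column $k$. Define
$$\ell_n(\pi)=\pi^n(1-\pi)^{N-n},\qquad m_n=\int\ell_n\,d\mu=\theta B(n,N-n+\alpha).$$

The marking theorem for Poisson processes (Kingman, 1993) gives the following facts. The numbers of columns with sum $n=1,\dots,N$ are independent Poisson variables with means $\lambda_n=\binom Nn m_n$, and
$$p(Z)=\frac{e^{-\sum_n\lambda_n}}{K_N!}\prod_k m_{n_k}.\tag{1}$$
Given $Z$, the active marks are independent of each other and of the inactive marks. Their laws are $P_{n_k}$, where
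$$P_n=\ell_n\,\mu/m_n .$$
Under $P_n$ we have $\pi\sim\mathrm{Beta}(n,N-n+\alpha)$. The event $d=1$ has probability $n/(N+\alpha)$, and given this event $V\sim\mathrm{Beta}(n+1,N-n+\alpha)$.

## 3. Mean-Field Inference for the Marks

### 3.1. The Variational Family

We call a distribution $q$ of one mark *factorized* if it draws $d\sim\varphi$, $V\sim q_V$ and $T\sim q_T$ independently, and then sets $T=0$ if $d=1$. The last step matches the treatment of the first round by Paisley et al. (2011). They use beta and gamma distributions for $q_V$ and $q_T$, while we allow any distributions.

A distribution $Q$ of all the marks is *mean-field* if the active marks are independent with factorized laws. We place no restriction on the inactive marks. The smallest divergence from the posterior is therefore
$$\Delta(Z):=\inf_Q\mathrm{KL}\big(Q\,\|\,P(\cdot\mid Z)\big)=\sum_{k=1}^{K_N}g_N(n_k),\qquad g_N(n):=\inf_q\mathrm{KL}(q\,\|\,P_n).\tag{2}$$
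If each $\pi_k$ were kept as a single variable, conjugacy would make this divergence zero. Thus $\Delta(Z)$ is the cost of the representation.

### 3.2. The Smallest Possible Gap

An atom can be placed in the first round, where its weight is the single variable $V$. This costs about $\ln(N/n)$, because the posterior seldom puts it there. In a later round, the likelihood confines $\ln V-T$ to a band of width about $n^{-1/2}$, and independent factors must *both* concentrate to stay inside it. The better of these two choices is optimal up to a constant.

**Theorem 1** *For all $1\le n\le N$,*
$$g_N(n)=\min\Big\{\ln\frac Nn,\ \frac\kappa2\ln n\Big\}+O(1),$$
*where the implied constant depends only on $\alpha$. The same formula holds when $q_V$ is restricted to be beta and $q_T$ to be gamma.*

The exponent changes at $\alpha=1$ because, for smaller $\alpha$, the density of $V$ is unbounded near one. Concentrating there is cheaper. Summing over the atoms gives our main result.

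**Theorem 2** *Let $Z$ be drawn from the model, and let $a_0=\kappa/(2+\kappa)$. As $N\to\infty$:*

*(a) The gap satisfies*
$$\frac{\Delta(Z)-\frac12\theta a_0L^2}{L^{3/2}}\ \Rightarrow\ \mathcal N\Big(0,\frac{\theta a_0^2}{3}\Big).$$

*(b) Every mean-field $Q$ with divergence at most $\Delta(Z)+o_P(L^2)$ satisfies*
$$\sum_{k=1}^{K_N}\big|\varphi_k(1)-\mathbb I(n_k>N^{1-a_0})\big|=o_P(L),\qquad \frac1{K_N}\sum_{k=1}^{K_N}\varphi_k(1)\xrightarrow{P}a_0 .$$
*Under the exact posterior, the expected number of active atoms in the first round is $O_P(1)$.*

For $\alpha\ge1$, one third of the features therefore collapse into the first round. All proofs are in the appendix.

The lower bound also covers some structured families. A mixture of $s$ mean-field distributions has divergence at least $\Delta(Z)-\ln s$. Indeed, the average divergence of the components exceeds that of the mixture by a mutual information, which is at most $\ln s$ (Jaakkola & Jordan, 1998). Removing any fixed fraction of the gap thus takes $\exp\{\Omega(\ln^2N)\}$ components. In particular, the family $q(\boldsymbol d)\prod_kq(V_k\mid\boldsymbol d)q(T_k\mid\boldsymbol d)$ with $R=N^{o(1)}$ rounds cannot improve the leading term, since it has at most $R^{K_N}$ components.

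### 3.3. The Effect on the Weights

Since the marks are auxiliary variables, one might hope that the weights are still approximated well. The next result gives the threshold at which this happens. If $Q$ is within $o(1)$ of the infimum in (2), then each of its factors is near-optimal in the sense used here.

**Theorem 3** *Let $\alpha\ge1$, $n\to\infty$, $n\le N/2$ and $p=n/N$. Let $q$ be factorized with $\mathrm{KL}(q\|P_n)\le g_N(n)+o(1)$.*

*(a) If $n/N^{2/3}\to0$, then $\varphi(1)\to0$, and*
$$\sqrt n\,(\pi/p-1)\Rightarrow\mathcal N(0,2)\ \text{ under }q,\qquad \sqrt n\,(\pi/p-1)\Rightarrow\mathcal N(0,1)\ \text{ under }P_n .$$

*(b) If $n/N^{2/3}\to\infty$, then $\varphi(1)\to1$, and the total variation distance between the laws of $\pi$ under $q$ and $P_n$ tends to zero.*

*In both cases such a $q$ exists with beta and gamma factors.*

In case (a), equal-tailed credible intervals are too wide by a factor tending to $\sqrt2$. Asymptotically, two thirds of the active features have counts below $N^{2/3}$ (Lemma 3).

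## 4. The Truncated Objective

Paisley et al. (2011) optimize over $K$ atoms and $R$ rounds, with a modified Poisson term for the round counts $C_r=\sum_k\mathbb I(d_k=r)$. Their objective is not literally a log evidence minus a KL divergence, so we analyze it directly.

Take $Z$ as observed, pad it with zero columns to width $K$, and support each $\varphi_k$ on $\{1,\dots,R\}$. With $\alpha,\gamma$ fixed and the Taylor series for $\ln(1-\pi)$ summed in full, their equations (10) and (14) give
$$\mathcal L_\xi(Q)=\sum_{k=1}^K\mathbb E_{q_k}\Big[\ln\ell_{n_k}(\pi_k)-\ln\frac{dq_k}{d\mu}\Big]-\gamma\sum_{r=1}^RQ\big(\max_kd_k\ge r\big)-\xi\sum_{r=1}^R\mathbb E_Q[C_r^2].\tag{3}$$
The last term, with $\xi\approx0.9375$, is their Markov bound for $\sum_r\mathbb E_Q\ln C_r!$.

**Theorem 4** *Let $Z$ be drawn from the model and fix $\xi\ge0$. Suppose $K/L$ and $R/L$ have finite limits, larger than $\theta$ and $1/\ln(1+1/\alpha)$ respectively. Then $K\ge K_N$ with probability tending to one, and*
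$$\frac{\ln p(Z)-\sup_Q\mathcal L_\xi(Q)}{L^2}\ \xrightarrow{P}\ \frac{\theta\kappa}{4}(1-a_\xi),\qquad a_\xi=\frac{\kappa}{2+\kappa+4\xi\theta}.$$
*The supremum may be taken over all products of factorized laws, or only over those with beta and gamma factors.*

The condition on $R$ makes the truncation bound of Paisley et al. (2011) tend to zero. Evaluating the log factorials exactly gives an objective within $\ln K!=O(L\ln L)$ of $\mathcal L_0$, whose constant is $\theta a_0/2$, as in Theorem 2.

Since $(1-a_\xi)/(1-a_0)<3/2$, eliminating the Markov step removes less than one third of the leading term. For example, with $\alpha=2$ and $\gamma=3$ it lowers the gap from about $1.44\ln^2N$ to $\ln^2N$.

## 5. A Linear-Gaussian Model

We now let $Z$ be latent, with data $\mathcal D$ that are independent of the marks given $Z$. We allow $Q$ to give $Z$ an arbitrary distribution, and require only that the marks be mean-field given $Z$. Let $\bar\Delta(\mathcal D)$ be the smallest divergence from the joint posterior of $Z$ and the marks. The chain rule and the Gibbs variational principle give
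$$\bar\Delta(\mathcal D)=\inf_{Q_Z}\Big\{\mathrm{KL}\big(Q_Z\|P(Z\mid\mathcal D)\big)+\mathbb E_{Q_Z}\Delta(Z)\Big\}=-\ln\mathbb E\big[e^{-\Delta(Z)}\mid\mathcal D\big].\tag{4}$$
Restricting $Q_Z$, or approximating further latent variables, can only increase this value. With informative data, $Q$ cannot avoid the gap by moving to a different feature matrix.

**Theorem 5** *Let $Z$ be drawn from the model and let $\mathcal D=Z\Phi+\sigma E\in\mathbb R^{N\times J}$. Here $\Phi$ and $E$ have independent standard normal entries, $\sigma>0$ is fixed and known, and $J\ge\ln^7N$. Then $\bar\Delta(\mathcal D)-\Delta(Z)\to0$ in probability. In particular, Theorem 2(a) holds with $\bar\Delta(\mathcal D)$ in place of $\Delta(Z)$.*

## 6. Conclusion

We have found the leading term of the mean-field gap for the stick-breaking beta process with fixed hyperparameters. Beta and gamma factors already attain it, and exact evaluation of the round-count term gains only a constant factor. A gap of smaller order requires a richer dependence structure, such as keeping each weight as one variable. Our results do not cover learned hyperparameters, or the real-valued feature weights used in the experiments of Paisley et al. (2011).

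## Appendix

### A1. The Divergence for One Atom

Write $p=n/N$ and $F(q)=\mathrm{KL}(q\|P_n)$. Conditioning a factorized $q$ on $d=1$ or on $d\ge2$ gives another factorized law. Call the divergences of these two laws $F_1$ and $F_2$. Their supports are disjoint, so
$$F(q)=\varphi(1)F_1+(1-\varphi(1))F_2-\mathbb H_2(\varphi(1)),\tag{5}$$
where $\mathbb H_2\le\ln2$ is the binary entropy, and terms with zero weight are omitted. By Section 2.2,
$$F_1=\ln\frac{N+\alpha}{n}+\mathrm{KL}\big(q_V\,\|\,\mathrm{Beta}(n+1,N-n+\alpha)\big).\tag{6}$$

To analyze $F_2$, assume $n\le N/2$ and define
$$w(x)=x-1-\ln x\ge0,\qquad I_n=\int_0^\infty e^{-nw(x)}\frac{dx}{x}=e^nn^{-n}\Gamma(n)\asymp n^{-1/2}.$$
The law $\Gamma_n=\mathrm{Gamma}(n,n)$ has density $e^{-nw(x)}/(xI_n)$. Stirling's formula gives
$$b:=\ln\frac{B(n,N-n+\alpha)}{\ell_n(p)I_n}=\Big(\alpha-\frac12\Big)\ln(1-p)+O(1/N)=O(p).$$
Let $f(v)=\alpha v(1-v)^{\alpha-1}$ on $(0,1)$, and zero elsewhere, so that $P_V(dv)=f(v)\,dv/v$. For $\alpha\ge1$, let $f_*=\sup f<\infty$. For $c\in(0,1)$, put
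$$M_n(c)=\int e^{-nw(v/c)}P_V(dv),\qquad P_{V,c}(dv)=\frac{e^{-nw(v/c)}P_V(dv)}{M_n(c)}.$$

**Lemma 1** *Let $n\le N/2$, and let $q$ be factorized with $\varphi(1)=0$ and $F(q)<\infty$. Put $c=\mathbb E_qV$, $X=V/c$ and $Y=ce^{-T}/p$, and let $q_Y$ be the law of $Y$. Then*
$$F(q)=b-\ln M_n(c)+\mathrm{KL}(q_V\|P_{V,c})+\mathrm{KL}(q_Y\|\Gamma_n)+E_1+E_2,\tag{7}$$
*where*
$$E_1=(N-n)\,\mathbb E\,w\Big(\frac{1-\pi}{1-p}\Big)\ge0,\qquad E_2=\mathbb E\,\mathrm{KL}\big(\varphi\,\|\,2+\mathrm{Poisson}(\alpha T)\big)\ge0 .$$
*Moreover, $M_n(c)=O(n^{-\kappa/2})$ uniformly in $c$, and $M_n(c)\le f_*I_n$ if $\alpha\ge1$. Hence $F(q)\ge\frac\kappa2\ln n-O(1)$.*

*Proof.* For $r\ge2$, the density of $G_r$ is $\alpha\,\mathrm{Pois}(r-2\mid\alpha t)$. On $\{d\ge2\}$, therefore,
$$P_n(\{r\}\times dv\times dt)=\frac{\theta}{m_n}\,\mathrm{Pois}(r-2\mid\alpha t)\,\ell_n(ve^{-t})\,P_V(dv)\,dt .$$
We have $\pi/p=XY$, and direct calculation gives
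$$\ln\frac{\ell_n(p)}{\ell_n(\pi)}=nw(XY)+(N-n)\,w\Big(\frac{1-\pi}{1-p}\Big),\qquad w(XY)=w(X)+w(Y)+(X-1)(Y-1).$$
It follows that
$$\begin{aligned}\ln\frac{dq}{dP_n}={}&b+\Big[\ln\frac{dq_V}{dP_V}(V)+nw(X)\Big]+\Big[\ln q_T(T)+nw(Y)+\ln I_n\Big]\\&+n(X-1)(Y-1)+(N-n)\,w\Big(\frac{1-\pi}{1-p}\Big)+\ln\frac{\varphi(d)}{\mathrm{Pois}(d-2\mid\alpha T)}.\end{aligned}\tag{8}$$
The first bracket equals $\ln(dq_V/dP_{V,c})-\ln M_n(c)$. The second equals $\ln(dq_Y/d\Gamma_n)$. The cross term has mean zero, because $X$ and $Y$ are bounded and independent and $\mathbb EX=1$. Every term has an integrable negative part, so taking expectations proves (7).

For $\alpha\ge1$, the bound $f\le f_*$ gives $M_n(c)\le f_*I_n$. For $\alpha<1$, substitute $v=e^{-s}$. Since $1-e^{-s}\ge se^{-s}$, we have $f(e^{-s})\le\alpha s^{\alpha-1}$. Splitting the integral at $s=n^{-1/2}$ gives
$$M_n(c)\le n^{-\alpha/2}+\alpha n^{(1-\alpha)/2}I_n=O(n^{-\alpha/2}).\qquad\square$$

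### A2. A Matching Construction

**Lemma 2** *Let $p\le e^{-3}$. There are beta and gamma factors with $\varphi(1)=0$ such that:*

*(a) $F(q)\le\frac\kappa2\ln n+O(1)$.*

*(b) For some $t\in[\ln(1/p)-\ln2,\ \ln(1/p)]$, replacing $\varphi$ by the point mass at $2+\lfloor\alpha t\rfloor$ adds $O(\ln t)$ to this bound.*

*If $\alpha\ge1$, $n\to\infty$ and $p\to0$, the factors can also be chosen so that:*

*(c) $F(q)\le-\ln(f_*I_n)+o(1)$.*

*Proof.* Take $q_V=\mathrm{Beta}(a',b')$ with mean $c$, where
$$(a',b')=\begin{cases}(\sqrt n,\ \alpha),&\alpha<1,\\ \big(n(1-c),\ n(1-c)^2/c\big),&\alpha\ge1.\end{cases}$$
For $\alpha\ge1$, use $c=1/2$ in (a) and (b), and any fixed $c\in(0,1)$ in (c). Put $t=\ln(c/p)$. Then $t\ge2$ in (a) and (b), and $t\to\infty$ in (c). Take $q_T=\mathrm{Gamma}(nt^2,nt)$, which has mean $t$ and variance $1/n$. Let $\varphi$ be the law of $2+\mathrm{Poisson}(\alpha t)$.

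Writing $\mathbb H$ for differential entropy, (8) gives
$$F(q)=b+\ln I_n+n\mathbb Ew(X)+\mathrm{KL}(q_V\|P_V)+n\mathbb Ew(Y)-\mathbb H[q_T]+E_1+E_2.\tag{9}$$
Let $h_n$ be the entropy of $\mathcal N(0,1/n)$, so that $\ln I_n=h_n-\frac12+O(1/n)$. With $\psi$ the digamma function, $\rho(x)=\ln x-\psi(x)$ satisfies
$$0<\rho(x)\le1/x,\qquad|\rho'(x)|\le x^{-2},\qquad\rho(x)=1/(2x)+O(x^{-2}).$$

**The terms in $V$.** We have $\mathbb Ew(X)=\rho(a')-\rho(a'+b')$ and
$$\mathbb E(X-1)^2=\frac{b'}{a'(a'+b'+1)}\le\frac1n.$$
If $\alpha<1$, then $n\mathbb Ew(X)\le\alpha$. Also $dq_V/dP_V\le B(1,\alpha)/B(\sqrt n,\alpha)$, so $\mathrm{KL}(q_V\|P_V)\le\frac\alpha2\ln n+O(1)$.

If $\alpha\ge1$, then $n\mathbb Ew(X)=\frac12+o(1)$. Stirling's formula for the beta entropy gives $\mathbb H[q_V]=h_n+\ln c+o(1)$. The expected log density of $P_V$ tends to $\ln(f(c)/c)$. Hence $\mathrm{KL}(q_V\|P_V)=-h_n-\ln f(c)+o(1)$. These quantities depend only on $n$, $c$ and $\alpha$, and are finite for every $n\ge1$.

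**The terms in $T$.** Here $Y=e^{t-T}$, so $\mathbb E\ln Y=0$. For $j\ge0$,
$$\mathbb EY^j=e^{jt}\Big(1+\frac{j}{nt}\Big)^{-nt^2}\le e^{j^2/(2n)}.$$
Thus $n\mathbb Ew(Y)\le\frac12+O(1/n)$. Stirling's formula gives $\mathbb H[q_T]=h_n+O(1/n)$.

**The term $E_1$.** Use $w(x)\le(x-1)^2/x$ and $(1-\pi)^{-1}\le(1-e^{-T})^{-1}\le1+1/T$ to obtain
$$E_1\le2Np^2\,\mathbb E\Big[\big((X-1)^2Y^2+(Y-1)^2\big)(1+1/T)\Big].$$
The shape of $q_T$ is at least four, so $\mathbb ET^{-2}=O(1)$ and $\mathbb E|T-t|^8=O(n^{-4})$. Since $|Y-1|\le|T-t|\max(1,Y)$, Cauchy–Schwarz gives $\mathbb E(Y-1)^4=O(n^{-2})$. Independence of $X$ and $T$, and a second use of Cauchy–Schwarz, give $E_1=O(Np^2/n)=O(p)$.

**The term $E_2$.** The formula for the divergence between Poisson laws gives $E_2=\alpha t\,\rho(nt^2)\le\alpha/(nt)$. For the point mass at $2+j$ with $j=\lfloor\alpha t\rfloor$, we get instead
$$E_2=-\ln\mathrm{Pois}(j\mid\alpha t)+j\rho(nt^2)=O(\ln t).$$

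Substituting into (9) proves (a) and (b). In the setting of (c), it gives
$$F(q)\le\ln I_n+1-2h_n-\ln f(c)+o(1)=-\ln(f(c)I_n)+o(1).$$
Letting $f(c)$ approach $f_*$ sufficiently slowly proves (c). $\square$

### A3. Proofs of Theorems 1 and 3

**Theorem 1.** For $n\le N/2$, equations (5) and (6) and Lemma 1 give
$$F(q)\ge\varphi(1)\ln\frac Nn+(1-\varphi(1))\frac\kappa2\ln n-O(1).\tag{10}$$
This proves the lower bound for such $n$. For $n>N/2$, the minimum in the theorem is at most $\ln2$, and $g_N\ge0$ suffices.

By (6), a beta factor in the first round attains $\ln(N/n)+O(1)$. This proves the upper bound for $p>e^{-3}$. Together with Lemma 2(a), it proves the upper bound for $p\le e^{-3}$. $\square$

**Theorem 3.** Write $g=g_N(n)$. We have $F_1,F_2\ge g$, and (5) gives
$$\varphi(1)(F_1-g)+(1-\varphi(1))(F_2-g)\le\mathbb H_2(\varphi(1))+o(1).\tag{11}$$

In case (a), equation (6) and Theorem 1 show that $F_1-g\to\infty$. Then (11) forces $\varphi(1)\to0$. Its right side is consequently $o(1)$, so Lemma 2(c) gives
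$$F_2\le g+o(1)\le-\ln(f_*I_n)+o(1).$$
Comparing with (7), where $b\to0$, we find that $g=-\ln(f_*I_n)+o(1)$, so the factors of Lemma 2(c) are near-optimal. We also find that
$$\mathrm{KL}(q_V\|P_{V,c})\to0,\qquad\mathrm{KL}(q_Y\|\Gamma_n)\to0,\qquad M_n(c)/(f_*I_n)\to1.$$
Under $P_{V,c}$, the law of $X=V/c$ has density $f(cx)I_n/M_n(c)\le1+o(1)$ with respect to $\Gamma_n$. It is therefore within $o(1)$ of $\Gamma_n$ in total variation.

By Pinsker's inequality, the law of $(X,Y)$ given $d\ge2$ is within $o(1)$ of $\Gamma_n\otimes\Gamma_n$. Since $\pi/p=XY$, the central limit theorem and the delta method give the limit $\mathcal N(0,2)$. The limit under $P_n$ is the normal limit of $\mathrm{Beta}(n,N-n+\alpha)$ when $n\to\infty$ and $p\to0$.

In case (b), Lemma 1 and (6) give $F_2-g\to\infty$. Now (11) forces $\varphi(1)\to1$ and
$$F_1\le g+o(1)\le\ln\frac{N+\alpha}{n}+o(1).$$
By (6), $\mathrm{Beta}(n+1,N-n+\alpha)$ in the first round is near-optimal, and $q_V$ is within $o(1)$ of it in total variation. This law has density $\pi/\mathbb E_{P_n}\pi$ with respect to the posterior of $\pi$. The variance of that density under $P_n$ is at most $1/n$, so the two laws merge in total variation. $\square$

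### A4. Proof of Theorem 2

Put $u_k=\ln(N/n_k)/L\in[0,1]$, so that $\ln n_k=(1-u_k)L$.

**Lemma 3** *We have $\sum_{n=1}^N|\lambda_n-\theta/n|=O(1)$. If $\chi$ is Lipschitz on $[0,1]$ or is the indicator of an interval, then the $j$th cumulant of $\sum_k\chi(u_k)$ is $\theta L\int_0^1\chi^j+O(1)$ for each fixed $j$. In particular,*
$$\frac1L\sum_k\chi(u_k)\xrightarrow{P}\theta\int_0^1\chi,\qquad\frac{K_N}{L}\xrightarrow{P}\theta .$$

*Proof.* For $n\le N/2$,
$$\lambda_n=\frac\theta n\prod_{i=0}^{n-1}\frac{N-i}{N-i+\alpha-1}=\frac\theta n\big(1+O(n/N)\big).$$
Also $\sum_nn\lambda_n=N\int\pi\,\nu(d\pi)=N\gamma$, so $\sum_{n>N/2}\lambda_n\le2\gamma$. This proves the first claim.

The $j$th cumulant of the Poisson sum is $\sum_n\lambda_n\chi(1-\ln n/L)^j$. Replace $\lambda_n$ by $\theta\ln(1+1/n)$, at a total cost of $O(1)$, and compare with the integral. The limits follow from Chebyshev's inequality. $\square$

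For part (a), take $\chi(u)=\min\{u,\kappa(1-u)/2\}$. Its graph is a triangle with base $[0,1]$ and apex $(a_0,a_0)$, so $\int\chi=a_0/2$ and $\int\chi^2=a_0^2/3$. Theorem 1 gives
$$\Delta(Z)=L\sum_k\chi(u_k)+O(K_N).$$
After centering the sum and dividing by $\sqrt L$, Lemma 3 shows that the variance tends to $\theta a_0^2/3$ and all higher cumulants tend to zero. This proves (a).

For part (b), sum (10) over the active atoms. The $O_P(1)$ atoms with $n_k>N/2$ satisfy (10) with error $O(L)$. Thus, uniformly in $Q$,
$$\sum_{k\le K_N}F(q_k)\ge L\sum_{k\le K_N}\Big[\varphi_k(1)u_k+(1-\varphi_k(1))\frac\kappa2(1-u_k)\Big]-O_P(L).\tag{12}$$
Subtracting the expansion of $\Delta(Z)$ gives
$$\sum_kF(q_k)-\Delta(Z)\ge\Big(1+\frac\kappa2\Big)L\sum_k\big|\varphi_k(1)-\mathbb I(u_k<a_0)\big|\,|u_k-a_0|-O_P(L).$$
The left side is $o_P(L^2)$ by assumption. Hence the atoms with $|u_k-a_0|>\epsilon$ contribute $o_P(L)$ to $\sum_k|\varphi_k(1)-\mathbb I(u_k<a_0)|$. By Lemma 3, there are at most $(2\epsilon\theta+o_P(1))L$ other atoms. Letting $\epsilon\to0$ proves the first claim, and Lemma 3 then gives the second.

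Finally, the posterior expected number of active atoms in the first round is $\sum_kn_k/(N+\alpha)$, whose mean is at most $\gamma$. $\square$

### A5. Proof of Theorem 4

Lemma 3 shows that $K\ge K_N$ with probability tending to one. By (1),
$$\ln p(Z)=\sum_{k\le K_N}\ln m_{n_k}+O_P(L\ln L).$$
For an active atom, the $k$th expectation in (3) equals $\ln m_{n_k}-F(q_k)$. The middle term of (3) is $O(L)$. Write $a=a_\xi$. The identity $\kappa(1-a)=a(2+4\xi\theta)$ gives
$$\theta\Big[\frac{a^2}2+\frac\kappa4(1-a)^2+\xi\theta a^2\Big]=\frac{\theta\kappa}4(1-a).\tag{13}$$

**Lower bound on the gap.** For an inactive atom, Jensen's inequality bounds the expectation in (3) by $\ln\mu(d\le R)=\ln(\gamma R)$. Let $s=\sum_{k\le K_N}\varphi_k(1)$ and $s_*=\theta aL$. Then
$$\sum_r\mathbb E_QC_r^2\ge s^2\ge2s_*s-s_*^2 .$$
Combining this with (12) gives, uniformly in $Q$,
$$\ln p(Z)-\mathcal L_\xi(Q)\ge L\sum_{k\le K_N}\min\Big\{u_k+2\xi\theta a,\ \frac\kappa2(1-u_k)\Big\}-\xi s_*^2-O_P(L\ln L).$$
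The two arguments of the minimum cross at $u_k=a$. By Lemma 3, the right side divided by $L^2$ converges to (13).

**Upper bound on the gap.** We make every $\varphi_k$ a point mass. Put the active atoms with $u_k<a$ in the first round, using the optimal beta factor in (6). There are $(\theta a+o_P(1))L$ of them.

The other active atoms have $p\le N^{-a}$, so we may use Lemma 2(b). Their rounds are at most $2+\alpha L$. This is less than $R$ for large $N$, because $\alpha<1/\ln(1+1/\alpha)$. Round $r\ge2$ receives only atoms with
$$\frac{r-2}{\alpha}\le\ln\frac N{n_k}\le\frac{r-1}{\alpha}+\ln2 .$$
By Lemma 3, the number of such atoms is Poisson with uniformly bounded mean. The squares of these numbers therefore sum to $O_P(L)$.

Spread the inactive atoms evenly over the rounds between $2+L/\ln(1+1/\alpha)$ and $R$, which puts $O(1)$ in each. Give an inactive atom in round $r$ the factors $P_V$ and $G_r$. Concavity gives $\ln(1-xv)\ge x\ln(1-v)$ for $x\in[0,1]$, so its expectation in (3) is at least
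$$\ln\gamma-\frac N\alpha\Big(\frac\alpha{1+\alpha}\Big)^{r-1}\ge\ln\gamma-\frac1\alpha .$$
Altogether, $\sum_{r\ge2}C_r^2=O_P(L)$, and
$$\ln p(Z)-\mathcal L_\xi(Q)\le L\sum_{u_k<a}u_k+L\sum_{u_k\ge a}\frac\kappa2(1-u_k)+\xi C_1^2+O_P(L\ln L),$$
where both sums run over active atoms. Apply Lemma 3, approximating the two summands by step functions. The right side divided by $L^2$ again converges to (13). $\square$

### A6. Proof of Theorem 5

**The data determine $S=ZZ^\top$.** Each row sum of $Z$ is $\mathrm{Poisson}(\gamma)$. The probability that some row sum exceeds $L^2$ is therefore at most $N(e\gamma/L^2)^{L^2}$ for large $N$.

Given $Z$, the columns of $\mathcal D$ are independent $\mathcal N(0,S+\sigma^2I)$ vectors. Let $\hat S$ round each entry of $\mathcal D\mathcal D^\top/J-\sigma^2I$ to the nearest integer. When all row sums are at most $L^2$, each entry of $\mathcal D\mathcal D^\top/J$ averages $J$ independent variables with sub-exponential norm $O(L^2)$. Bernstein's inequality bounds its probability of deviating by $1/2$ or more by $2e^{-\Omega(J/L^4)}$. A union bound gives
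$$\mathbb P(\hat S\ne S)\le\epsilon_N=e^{-\Omega(L^2\ln L)}.$$
By Markov's inequality, $\eta:=\mathbb P(S\ne\hat S\mid\mathcal D)$ is at most $\sqrt{\epsilon_N}$ with probability tending to one.

**The matrix $S$ determines $Z$ up to column order.** We use a sequential form of the separability argument of Donoho & Stodden (2003). The weights are almost surely distinct. Call an active atom *exposed* if some row contains it and contains no atom of smaller weight.

Suppose every active atom is exposed. A row $i$ exposing the heaviest one has $S_{ii}=1$. Any binary $Z'$ with $Z'Z'^\top=S$ then has exactly one nonzero entry in row $i$, and the column containing that entry equals column $i$ of $S$. Thus $Z$ and $Z'$ share this column. Removing it from both and repeating shows that their nonzero columns agree up to order.

Given the weights and a nonzero column $k$, the first row containing $k$ also contains a lighter atom with probability at most $\sum_{\pi_j<\pi_k}\pi_j$. By the formula for the second factorial moment of a Poisson process, the expected number of unexposed active atoms with weight below $\epsilon\le1/2$ is at most
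$$\int_0^\epsilon\!\int_0^xy\,\nu(dy)\,\nu(dx)=O(\epsilon),$$
uniformly in $N$. Only finitely many atoms have weight at least $\epsilon$. Given the weights, each of these is exposed by each row independently, with probability $\pi_k\prod_{\pi_j<\pi_k}(1-\pi_j)>0$. Letting $N\to\infty$ and then $\epsilon\to0$ shows that all active atoms are exposed with probability tending to one.

**The gap is unchanged.** With probability tending to one, the posterior thus gives mass $1-\eta$ to column permutations of the true $Z$, where $\eta\le\sqrt{\epsilon_N}$. The function $\Delta$ is nonnegative and does not depend on column order. By (4),
$$(1-\eta)e^{-\Delta(Z)}\le e^{-\bar\Delta(\mathcal D)}\le e^{-\Delta(Z)}+\eta .$$
Theorem 2 gives $\Delta(Z)=O_P(L^2)$, so $\eta e^{\Delta(Z)}\to0$ in probability. Hence $\bar\Delta(\mathcal D)-\Delta(Z)\to0$ in probability. $\square$
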